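# Two quantile levels suffice for optimally subsampled composite quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal subsampling for composite quantile regression chooses probabilities and allocation sizes for prescribed quantile levels. We optimize the levels and their weights as well. Two levels per site always suffice, and they maximize the two hazard rates of the error law. If $K$ sites with different error laws must share one composite, $K+1$ levels suffice and can be necessary. For a class of light-tailed laws, we give a two-step algorithm that keeps the most extreme residuals at each site and fits two levels by linear programming. The error laws may be unknown, asymmetric and different across sites. With a suitable covariate design, the algorithm comes arbitrarily close to the exact local asymptotic minimax risk over all procedures that retrieve observations by adaptive ranking queries, including those that know the error densities up to location.

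## 1 Introduction

When a dataset is too large to move or to fit repeatedly, one can work with a carefully chosen subsample. Wang et al. (2018) chose subsampling probabilities by minimizing an asymptotic variance, and Wang and Ma (2021) carried this approach to quantile regression. Wang et al. (2022) compared sampling with replacement and Poisson sampling for general objective functions. For given probabilities in a parametric model, Wang and Kim (2022) showed that a conditional likelihood improves on inverse probability weighting.

Composite quantile regression (CQR; Zou and Yuan, 2008) gains efficiency by pooling many quantile levels. For the full data, optimal weights were studied by Koenker (1984) and Bradic et al. (2011), and optimal rank scores by Tu et al. (2026). The efficient weights depend on the error density and generally spread over all levels. Optimal subsampling for CQR was developed by Shao and Wang (2022), Yuan et al. (2022) and Jin et al. (2023). Yuan, Zhou and Wang (2023) treated distributed data and derived optimal allocation sizes. Their experiments use the fifteen equally weighted levels $m/16$.

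To our knowledge, the composite has always been fixed before the subsample is optimized. We ask which composite is best when the two are chosen together. Our answer has three parts.

First, pooling many levels no longer helps: two levels per site suffice for every positive continuous error density. For normal errors, deleting the thirteen interior levels of the grid $m/16$ and adjusting the probabilities divides the asymptotic covariance by more than three.

Second, for light-tailed errors the two levels should move into the tails. This gives an estimator whose rate is faster than $r^{-1/2}$, where $r$ is the subsample size, whenever the hazard rates are unbounded.

Third, no other estimator or sampling rule in a large adaptive class has a smaller asymptotic minimax risk. With a common error law, our optimal procedure uses no estimate of the density or its score.

Several ingredients have precedents. The selection of extreme residuals appears in two-phase designs (Tao et al., 2020). Our two-level loss is a form of the $\nu$-support vector loss (Schölkopf et al., 2000). Portnoy and Koenker (1997) used a pilot fit to remove observations from a quantile regression, and Chernozhukov (2005) gave the limit theory of a single intermediate regression quantile. Our lower bound combines the van Trees inequality (Gill and Levit, 1995), Poisson stopping sets (Zuyev, 1999) and the equivalence argument of optimal design (Kiefer, 1974).

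Section 2 gives the algorithms and theorems. Section 3 evaluates the gains, and Section 4 concludes. The Appendix contains the proofs.

## 2 Methods

### 2.1 Model and notation

There are $K$ independent sites, with
$$y_{ik}=x_{ik}^{\mathsf T}\beta_0+\varepsilon_{ik},\qquad i=1,\dots,n_k,\quad k=1,\dots,K,$$
where $\beta_0\in\mathbb R^p$, and $p$ and $K$ are fixed. The pairs $(x_{ik},\varepsilon_{ik})$ form a Poisson process with intensity $n\,\nu_k(dx)F_k(de)$. Thus $n_k$ is Poisson and, given $n_k$, the observations are i.i.d. with errors independent of covariates. Intercepts are absorbed in the laws $F_k$. Machines known to share an error law are treated as one site, so the common-law model of Yuan, Zhou and Wang (2023) corresponds to $K=1$.

Let $\bar x_k$ be the covariate mean at site $k$. Put $z=x-\bar x_k$ and $S_k=\int z^{\otimes2}d\nu_k$, where $z^{\otimes 2}=zz^{\mathsf T}$. The Loewner order is written $\preceq$.

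**(A.1)** Each $\nu_k$ is finite and nonzero with compact support $\mathcal X_k$, and $\sum_kS_k$ is positive definite. Each $F_k$ has a positive continuous density $f_k$ on $\mathbb R$.

Write $q_k(u)=f_k\{F_k^{-1}(u)\}$ and $\rho_\tau(t)=t\{\tau-I(t<0)\}$. For levels $0<\tau_1<\dots<\tau_M<1$ and a nonzero vector $w$ of nonnegative weights, define
$$\psi_w(u)=\sum_mw_m\{\tau_m-I(u<\tau_m)\},\qquad \Psi(w)=\int_0^1|\psi_w|,\qquad G_k(w)=\frac{\sum_mw_mq_k(\tau_m)}{\Psi(w)}.$$

### 2.2 Subsampling with a general composite

A *design* $(w,\pi)$ gives each site a weight vector $w_k=(w_{km})_m$ and a function $\pi_k(x,e)$ bounded away from zero and infinity. We require $\sum_k\iint\pi_k\,dF_k\,d\nu_k=1$. The expected allocation size of site $k$ is $r\iint\pi_k\,dF_k\,d\nu_k$. As is usual in deriving optimal probabilities, $\pi_k$ may involve the true error. Section 2.4 gives an implementable procedure.

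**Algorithm 1** (weighted CQR subsampling).

- *Sampling.* Keep each observation independently with probability $(r/n)\pi_k(x_{ik},\varepsilon_{ik})$.
- *Estimation.* Obtain $\tilde\beta_{w,\pi}$ by minimizing, over $\beta$ and the intercepts $b_{km}$,
$$\sum_k\sum_{i\text{ kept}}\sum_m\frac{w_{km}\,\rho_{\tau_m}(y_{ik}-x_{ik}^{\mathsf T}\beta-b_{km})}{\pi_k(x_{ik},\varepsilon_{ik})}.$$

We start from a routine extension of the known limit theorems.

**Theorem 1.** Under (A.1), if $r\to\infty$ and $r/n\to0$, then $\sqrt r(\tilde\beta_{w,\pi}-\beta_0)\xrightarrow{d}N\{0,\Sigma(w,\pi)\}$. Here $\Sigma(w,\pi)=E^{-1}VE^{-1}$, with
$$E=\sum_k\sum_mw_{km}q_k(\tau_m)S_k,\qquad V=\sum_k\iint\frac{\psi_{w_k}\{F_k(e)\}^2}{\pi_k(x,e)}\,z^{\otimes2}\,dF_k\,d\nu_k .$$

The L-optimal covariance of Yuan, Zhou and Wang (2023) depends only on the pooled data. The limit of its slope block is a special case of $\Sigma(w,\pi)$, with $K=1$ and equal weights.

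### 2.3 Optimal quantile levels

Among $\tau_1,\dots,\tau_M$, let $\underline\tau_k$ maximize the reversed hazard rate $q_k(\tau)/\tau$, and let $\overline\tau_k$ maximize the hazard rate $q_k(\tau)/(1-\tau)$. Let $w_k^*$ put weight $1/\underline\tau_k$ on $\underline\tau_k$ and weight $1/(1-\overline\tau_k)$ on $\overline\tau_k$. The weights are added if the levels coincide.

**Theorem 2.** Assume (A.1). Let $(w,\pi)$ be any design and let $0<\delta<1$.

(i) The vector $w_k^*$ maximizes $G_k$, and the maximum is
$$G_k^*=\frac12\left\{\frac{q_k(\underline\tau_k)}{\underline\tau_k}+\frac{q_k(\overline\tau_k)}{1-\overline\tau_k}\right\}.$$
There is a design $(w',\pi')$ with the same allocation sizes, in which each $w'_k$ is a multiple of $w^*_k$, such that
$$\Sigma(w',\pi')\preceq\frac1{1-\delta}\max_k\left\{\frac{G_k(w_k)}{G_k^*}\right\}^2\Sigma(w,\pi).$$
If $f_k$ is log-concave, one can take $\underline\tau_k=\tau_1$ and $\overline\tau_k=\tau_M$.

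(ii) Suppose that all sites use the same weights, and let $J\le K$ be the dimension of the span of $q_1,\dots,q_K$. There is a design $(w',\pi')$ with the same allocation sizes, whose weights are common to all sites and supported on at most $J+1$ levels, such that $\Sigma(w',\pi')\preceq(1-\delta)^{-1}\Sigma(w,\pi)$.

(iii) For every $K$ there is a model satisfying (A.1) in which, among designs with common weights, the infimum of $\operatorname{tr}\Sigma$ with $K+1$ levels is strictly smaller than the infimum with at most $K$ levels, wherever these are placed.

The number $\delta$ serves only to keep the probabilities positive. If the sites differ only in location and scale, then $J=1$, and two common levels suffice.

The reason for the collapse is a change of norm. The full-data variance involves the $L^2$ norm of $\psi_w$, which rewards averaging over levels. Optimal sampling replaces it by the $L^1$ norm, and the choice of weights becomes a linear program.

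### 2.4 Two-step algorithm

For log-concave errors, Theorem 2 favors the outermost levels available. The equally weighted pair $(\tau,1-\tau)$ has $G_k$ equal to
$$H_k(\tau)=\frac{q_k(\tau)+q_k(1-\tau)}{2\tau},$$
and its score vanishes between the two quantiles. We therefore take $\tau$ of order $r/n$ and keep both tails in full.

Fix allocation fractions $\lambda_k>0$ with sum one, and screening functions $g_k:\mathcal X_k\to[0,1]$ with $\int g_kd\nu_k>0$. The simplest choice is $g_k=1$. Let $r_0$ be a pilot size and $\eta\in(0,1)$ a margin.

**Algorithm 2** (two-step, two-level CQR).

- *Step 1.* Draw $\lfloor r_0/K\rfloor$ observations uniformly without replacement from each site. Compute the least squares slope $\tilde\beta$, using site-specific intercepts.
- *Step 2.* Site $k$ declares each observation eligible, independently, with probability $g_k(x_{ik})$. With $s_k=\lfloor\lambda_k(r-r_0)/2\rfloor$, it returns the $s_k$ eligible observations with the largest pilot residuals and the $s_k$ with the smallest.
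- *Estimation.* Put $d_k=\lfloor(1-\eta)s_k\rfloor$. Among the observations returned by site $k$, let $R_k(\beta)$ be the sum of the $d_k$ largest residuals $y-x^{\mathsf T}\beta$ minus the sum of the $d_k$ smallest. Let $\Delta_k^+$ be the gap between the $\lfloor s_k/2\rfloor$th and $s_k$th largest pilot residuals, and define $\Delta_k^-$ likewise from the smallest. Compute
$$\hat H_k=\frac{\log2}{2}\left(\frac1{\Delta_k^+}+\frac1{\Delta_k^-}\right),\qquad \hat\beta\in\arg\min_\beta\sum_k\hat H_kR_k(\beta).$$

The minimization is a linear program. It is a two-level CQR fit because, for any $e_1,\dots,e_N$, the sum of the $d$ largest minus the sum of the $d$ smallest equals
$$\min_b\sum_i\rho_{d/N}(e_i-b)+\min_b\sum_i\rho_{1-d/N}(e_i-b).$$
When $K=1$, the factor $\hat H_1$ does not affect $\hat\beta$.

We use three further assumptions.

**(A.2)** Each $-\log f_k$ is an indefinite integral of a locally bounded function $\ell_k$. For some $t_0$, this function is nondecreasing on $(-\infty,-t_0]$ and on $[t_0,\infty)$. Moreover, $\ell_k(-\infty)\le\ell_k(t)\le\ell_k(\infty)$ for all $t$, where the limits may be infinite.

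**(A.3)** For each $k$, $H_k(\tau/2)/H_k(\tau)\to1$ as $\tau\to0$.

**(A.4)** We have $r\to\infty$ and $r/n\to0$. With $\bar H=\max_kH_k(r/n)$, the limits $\kappa_k=\lim H_k(r/n)/\bar H$ exist, and $\sum_k\kappa_k^2S_k$ is positive definite.

Every positive log-concave density satisfies (A.2). Both (A.2) and (A.3) hold for the normal, logistic, Laplace and Gumbel laws, and for $0.5N(0,1)+0.5N(0,9)$. For example, $H(\tau)\sim\{2\log(1/\tau)\}^{1/2}$ for the standard normal, and $H(\tau)\sim\frac12\log(1/\tau)$ for the standard Gumbel.

Let $\xi_k$ be the probability measure proportional to $g_k\nu_k$, and put
$$\Gamma(\lambda,\xi)=\sum_k\lambda_k\kappa_k^2\operatorname{cov}(\xi_k).$$

**Theorem 3.** Assume (A.1)–(A.4), let $\Gamma=\Gamma(\lambda,\xi)$ be positive definite, and suppose that
$$r_0=o(r),\qquad\eta\to0,\qquad\bar H=o(\eta\sqrt{r_0}).\tag{1}$$
Then
$$\sqrt r\,\bar H\,(\hat\beta-\beta_0)\xrightarrow{d}N(0,\Gamma^{-1}).$$
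If $\hat C_k$ is the sample covariance of the covariates returned by site $k$ in Step 2, then
$$\Big(\sum_k2s_k\hat H_k^2\hat C_k\Big)^{1/2}(\hat\beta-\beta_0)\xrightarrow{d}N(0,I_p).$$

Condition (1) can be met whenever $\bar H^2=o(r)$. Under (A.2) and (A.3), each $H_k$ is slowly varying, so $\bar H=n^{o(1)}$. If $r\ge n^c$ for some $c>0$, the choices $r_0=\lceil r/\log r\rceil$ and $\eta=1/\log r$ therefore work for all these error laws.

In this regime the tail observations are kept with probability one, so Theorem 2 no longer applies. Assumption (A.3) is needed for two levels to remain optimal.

**Proposition 1.** Let $K=1$ and $g_1=1$. Suppose that (A.1) and (A.2) hold and (A.3) fails. Along some sequence with $r\to\infty$ and $r/n\to0$, a four-level fit to the subsample of Algorithm 2 has strictly smaller asymptotic covariance than $\hat\beta$.

### 2.5 Optimality among adaptive subsampling procedures

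A lower bound must restrict how observations are selected. An unrestricted selector could compute the full-data estimate and encode it in its choice of observations; compare Barak-Pelleg and Berend (2026). We allow all adaptive rankings of individual observations.

Attach an independent uniform mark $v$ to each observation and write $o=(k,x,y,v)$. A *query* assigns an extended real key to every possible $o$, as a measurable function of $o$ and the earlier answers. The *answer* is the observation with the largest key among those not yet returned, or "none" if none remains. Ties are broken lexicographically. An *$r$-query estimator* is any measurable function of the answers to $r$ queries. Independent randomization is allowed. No other summary of the full data, such as a gradient sum or a site size, is transmitted.

The keys $v^{1/\pi}$ give weighted sampling without replacement (Efraimidis and Spirakis, 2006). The keys $\pi/v$ give Poisson subsampling, with one extra query to detect the end of the sample. Signed covariates give the selection rule of Wang et al. (2019). Multistage versions of these rules are included, followed by any method of estimation. Algorithm 2 is an $r$-query estimator.

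Let $\mathcal N_n(L)$ consist of the models with the following properties:

- The slope $\beta$ satisfies $\|\beta-\beta_0\|\le L/(\sqrt r\bar H)$.
- The error laws are translates of the $F_k$.
- The covariate measures have densities in $[1-r^{-1/4},1+r^{-1/4}]$ with respect to the $\nu_k$.

For a sequence of estimators $T$, define
$$\mathcal R(T)=\lim_{L\to\infty}\liminf_{n\to\infty}\sup_{\mathcal N_n(L)}\mathbb E\min\{r\bar H^2\|T-\beta\|^2,\,4L^2\}.$$
Let $\Phi$ be the minimum of $\operatorname{tr}\Gamma(\lambda,\xi)^{-1}$ over all probability vectors $\lambda$ and all probability measures $\xi_k$ on $\mathcal X_k$.

**Theorem 4.** Under (A.1)–(A.4), every sequence of $r$-query estimators satisfies $\mathcal R(T)\ge\Phi$, even if it is tailored to $\beta_0$, the $F_k$ and the $\nu_k$. Under the conditions of Theorem 3, Algorithm 2 has
$$\mathcal R(\hat\beta)=\operatorname{tr}\Gamma(\lambda,\xi)^{-1},$$
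with a limit in place of the lower limit. The infimum of this value over the inputs $(\lambda,g)$ is $\Phi$.

What remains is a classical A-optimal design problem for the covariates and the allocation. It involves the error laws only through the ratios $\kappa_k$, and not at all when $K=1$.

## 3 Numerical studies

Table 1 evaluates the variance factor $G^{-2}$ for $K=1$ and the grid $\tau_m=m/16$, $m=1,\dots,15$. Equal weights have $\Psi(w)=4$. The entries come from the formulas above, not from simulation. The first four laws are those used by Yuan, Zhou and Wang (2023).

**Table 1.** Asymptotic variance factors under optimal sampling.

| Error law | 15 equal weights | Best pair | Factor for the pair | Ratio |
|---|---|---|---|---|
| $N(0,1)$ | 0.795 | 1/16, 15/16 | 0.258 | 3.08 |
| $0.5N(0,1)+0.5N(0,9)$ | 2.55 | 4/16, 12/16 | 2.07 | 1.23 |
| $t(3)$ | 1.19 | 3/16, 13/16 | 0.891 | 1.33 |
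| Cauchy | 2.47 | 6/16, 10/16 | 1.91 | 1.30 |
| Logistic | 2.27 | 1/16, 15/16 | 1.14 | 1.99 |

By Theorem 2, as $\delta\to0$ the last column is a guaranteed gain for every linear combination of the slopes. It holds against every choice of probabilities for the fifteen-level estimator, including the L-optimal and A-optimal ones.

For normal errors with $r/n=10^{-3}$, keeping both tails corresponds to $\tau=0.0005$ and $H(\tau)^{-2}=0.079$. This is about one tenth of the fifteen-level factor. The figure ignores the pilot and the margin, whose costs vanish only asymptotically.

## 4 Conclusion

Once the composite is optimized together with the subsample, two quantile levels per site are enough. Under (A.2) and (A.3), two extreme levels also reach the minimax risk of all adaptive ranking procedures. Our analysis assumes fixed dimension, bounded covariates and errors independent of the covariates within each site. For heavy-tailed laws such as $t(3)$ and Cauchy, Theorem 2 identifies the best composite, but we make no claim of optimality among all estimators.

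## Appendix

### Proof of Theorem 1

The subsample at site $k$ is a Poisson process with intensity $r\pi_k\,d\nu_k\,dF_k$. Omit terms with zero weight and put
$$\beta=\beta_0+\mathbf u/\sqrt r,\qquad b_{km}=F_k^{-1}(\tau_m)+(v_{km}-\bar x_k^{\mathsf T}\mathbf u)/\sqrt r.$$
Apply the identity of Knight (1998),
$$\rho_\tau(e-t)-\rho_\tau(e)=-t\{\tau-I(e<0)\}+\int_0^t\{I(e\le s)-I(e\le0)\}\,ds,$$
with $e=\varepsilon-F_k^{-1}(\tau_m)$ and $t=(z^{\mathsf T}\mathbf u+v_{km})/\sqrt r$.

The linear terms form a centered compound Poisson sum with jumps $O(r^{-1/2})$. It is asymptotically normal, and the coefficient of $\mathbf u$ has covariance $V$. Since $\int z\,d\nu_k=0$, the mean of the remaining sum tends to
$$\tfrac12\mathbf u^{\mathsf T}E\mathbf u+\tfrac12\sum_{k,m}w_{km}q_k(\tau_m)\nu_k(\mathcal X_k)v_{km}^2.$$
Its summands are nonnegative and $O(r^{-1/2})$, so its variance tends to zero.

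If convex random functions equal a tight linear term plus a fixed positive definite quadratic plus a pointwise $o_p(1)$, their minimizers are within $o_p(1)$ of those of the approximation (Hjort and Pollard, 1993). This gives the result. ∎

### Proof of Theorem 2

*Optimizing the probabilities.* Put $\bar\pi_k(x)=\int\pi_k(x,e)F_k(de)$ and $U_k=\int z^{\otimes2}\bar\pi_k^{-1}d\nu_k$. The Cauchy–Schwarz inequality in $e$ gives
$$V(w,\pi)\succeq\sum_k\Psi(w_k)^2U_k.\tag{2}$$
For any weights $w'$, define
$$\pi_k'(x,e)=\bar\pi_k(x)\left[(1-\delta)\frac{|\psi_{w'_k}\{F_k(e)\}|}{\Psi(w_k')}+\delta\right].$$
This is a design with the same allocation sizes, and
$$V(w',\pi')\preceq(1-\delta)^{-1}\sum_k\Psi(w'_k)^2U_k.\tag{3}$$

*Representing the weights.* Scale a weight vector so that $\Psi(w)=2$. The step function $\psi_w$ is nondecreasing with integral zero, so its positive and negative parts are monotone with integral one. Hence there are probability vectors $\alpha$ and $\gamma$ such that
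$$\psi_w(u)=\sum_m\gamma_m\frac{I(u\ge\tau_m)}{1-\tau_m}-\sum_m\alpha_m\frac{I(u<\tau_m)}{\tau_m},\qquad w_m=\frac{\alpha_m}{\tau_m}+\frac{\gamma_m}{1-\tau_m}.\tag{4}$$
The second identity follows by comparing jumps. It gives
$$2G_k(w)=\sum_m\alpha_m\frac{q_k(\tau_m)}{\tau_m}+\sum_m\gamma_m\frac{q_k(\tau_m)}{1-\tau_m}.\tag{5}$$
Conversely, any probability vectors $\alpha,\gamma$ define weights through the second identity in (4). The first identity then holds, because both sides have the same jumps and integral zero. Thus $\Psi(w)\le2$, and (5) holds with $\ge$.

*Part (i).* Equation (5) gives $G_k\le G_k^*$, and the converse with point masses gives $G_k(w_k^*)\ge G_k^*$. Scale $w_k^*$ to a vector $w_k'$ with $\sum_mw'_{km}q_k(\tau_m)=\sum_mw_{km}q_k(\tau_m)$. Then $E$ is unchanged, and $\Psi(w'_k)=\Psi(w_k)G_k(w_k)/G_k^*$. Now apply (2) and (3).

If $f_k$ is log-concave, then $q_k'=(\log f_k)'\circ F_k^{-1}$ is nonincreasing, so $q_k$ is concave and positive. Therefore $q_k(u)/u$ is nonincreasing and $q_k(u)/(1-u)$ is nondecreasing.

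*Part (ii).* Scale the common vector so that $\Psi(w)=2$. Maximize $t\ge0$ over probability vectors $\alpha',\gamma'$, with $w'$ defined by (4), subject to
$$\sum_mw_m'q_k(\tau_m)=t\sum_mw_mq_k(\tau_m),\qquad k=1,\dots,K.$$
The feasible set is a compact polytope containing a point with $t=1$. There are at most $J+2$ independent equality constraints, so an optimal vertex has at most $J+2$ positive coordinates. One of these is $t\ge1$. Hence $w'$ uses at most $J+1$ levels. It replaces $E$ by $tE$ and has $\Psi(w')\le2$, so (2) and (3) apply again.

*Part (iii).* Take $p=K$, and let $\nu_k$ be uniform on the $k$th coordinate vector and its negative. All matrices are then diagonal. If site $k$ has allocation fraction $\lambda_k$, the $k$th diagonal entry of $U_k$ is at least $1/\lambda_k$, with equality for constant $\bar\pi_k$. By (2) and (3), common weights satisfy
$$\inf_\pi\operatorname{tr}\Sigma(w,\pi)=\min_\lambda\sum_k\frac1{\lambda_kG_k(w)^2}=\Big\{\sum_k\frac1{G_k(w)}\Big\}^2.$$

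For small $\epsilon>0$, choose disjoint compact intervals $I_1,\dots,I_K\subset(0,\epsilon)$ and $I_0\subset(1-\epsilon,1)$. Let $\chi_j\ge0$ be continuous, supported in $I_j$, with maximum one. Set
$$q_k(u)=\epsilon u(1-u)+u\chi_k(u)+(1-u)\chi_0(u).$$
The quantile function $\int_{1/2}^u dv/q_k(v)$ defines a law satisfying (A.1). By (5), uniformly over all composites,
$$2G_k(w)=B_k+B_0+O(\epsilon),\qquad B_k=\sum_m\alpha_m\chi_k(\tau_m),\quad B_0=\sum_m\gamma_m\chi_0(\tau_m).$$
Here $B_0\le1$ and $\sum_{k\ge1}B_k\le1$.

Place $K+1$ levels at the peaks, with $\alpha$ uniform on the lower $K$ and $\gamma$ concentrated on the upper one. Then $2G_k\ge1+1/K$, so
$$\sum_k(2G_k)^{-1}\le K-1+\frac1{K+1}.$$
With at most $K$ levels, some $B_j$ vanishes. By the inequality of arithmetic and harmonic means, the same sum is at least $K^2-O(\epsilon)$ if $j=0$, and at least $1+(K-1)^2/K-O(\epsilon)$ otherwise. Both bounds are at least $K-1+1/K-O(\epsilon)$. Taking $\epsilon$ small proves the claim. ∎

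### Two lemmas

Drop the index $k$, assume (A.1) and (A.2), and write $\bar F=1-F$. Integrability of $f$ forces $\ell(-\infty)<0<\ell(\infty)$, so both tails decay at least exponentially. Define
$$\varphi_+(u)=\ell\{F^{-1}(1-u)\},\qquad\varphi_-(u)=-\ell\{F^{-1}(u)\},\qquad h_\pm(u)=\frac1u\int_0^u\varphi_\pm.$$
Then $h_+(u)=q(1-u)/u$, $h_-(u)=q(u)/u$ and $h_++h_-=2H$. Near zero, the functions $\varphi_\pm$ are positive and nonincreasing. Hence, near zero,
$$0<\varphi_\pm\le h_\pm\le2H,\qquad h_\pm\text{ is nonincreasing},\qquad uh_\pm(u)\text{ is nondecreasing}.\tag{6}$$
In particular, $H$ is bounded away from zero there, and (A.3) implies $H(c\tau)\sim H(\tau)$ for each $c>0$.

For small $\tau$, (6) shows that $\log f$ and $\log\bar F$ are $8H(\tau)$-Lipschitz on $\{t:\tau/4\le\bar F(t)\le4\tau\}$. It follows that
$$\frac{f(t+s)}{f(t)}\to1,\qquad\frac{\bar F(t+s)}{\bar F(t)}\to1,\tag{7}$$
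uniformly for $\tau/2\le\bar F(t)\le2\tau$ and $|s|\le o\{1/H(\tau)\}$. The analogous statements hold in the lower tail.

**Lemma 1.** Under (A.1)–(A.3), there are $c_\tau$ and $a_\tau$ with $|c_\tau|\le H(\tau)$ and $a_\tau\sim H(\tau)$ such that, as $\tau\to0$,
$$\mathbb E\big[\{\ell(\varepsilon)-c_\tau\}^2-a_\tau^2\big]_+=o\{\tau H(\tau)^2\}.$$

*Proof.* Put $\varphi=(\varphi_++\varphi_-)/2$ and $c_\tau=\{\varphi_+(\tau)-\varphi_-(\tau)\}/2$. Monotonicity gives
$$H(\tau)\ge\varphi(\tau)\ge\frac1\tau\int_\tau^{2\tau}\varphi=2H(2\tau)-H(\tau).$$
So $|c_\tau|\le H(\tau)$ and $\varphi\sim H$, and $\varphi^2$ is slowly varying. Karamata's theorem (Bingham et al., 1987) then gives $\int_0^\tau\varphi^2\sim\tau\varphi(\tau)^2$.

When $\tau\le F(t)\le1-\tau$, (A.2) gives, uniformly,
$$-\varphi_-(\tau)-o(1)\le\ell(t)\le\varphi_+(\tau)+o(1).$$
Thus $|\ell-c_\tau|\le a_\tau$ on this range, for some $a_\tau$ with $\varphi(\tau)\le a_\tau\le\varphi(\tau)+o(1)$. At tail probability $u<\tau$, on either side, $|\ell-c_\tau|\le2\varphi(u)-\varphi(\tau)$. The expectation is therefore at most
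$$8\int_0^\tau\{\varphi(u)^2-\varphi(\tau)^2\}\,du=o\{\tau H(\tau)^2\}.\qquad∎$$

**Lemma 2.** Let $F$ satisfy (A.1) and (A.2). Let $(x_i,\varepsilon_i)$ be Poisson with intensity $N\xi_N(dx)F(de)$, where the probability measures $\xi_N$ live on a fixed compact set, have means $\mu_N$, and have covariances tending to $C$. Suppose that $d\to\infty$, $\tau=d/N\to0$, and $\theta$ is nonrandom with $\sqrt d\,H(\tau)\|\theta\|=O(1)$.

Put $e_i=\varepsilon_i-x_i^{\mathsf T}\theta$. Let $D_d(\theta)$ be the sum of the $x_i$ over the $d$ smallest $e_i$ minus the sum over the $d$ largest. Then
$$D_d(\theta)=-W_d+2dH(\tau)C\theta+o_p(\sqrt d),$$
where
$$W_d=\sum_i(x_i-\mu_N)\big[I\{F(\varepsilon_i)>1-\tau\}-I\{F(\varepsilon_i)<\tau\}\big]$$
and $W_d/\sqrt{2d}\xrightarrow{d}N(0,C)$.

*Proof.* Translating the covariates does not change $D_d$, so take $\mu_N=0$. Let $b=F^{-1}(1-\tau)$. We have $Nf(b)\|\theta\|=dh_+(\tau)\|\theta\|=O(\sqrt d)$. By (7), the sum
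$$\sum_ix_i\{I(e_i>b)-I(\varepsilon_i>b)\}$$
has variance $O(\sqrt d)$ and mean
$$N\int x\{\bar F(b+x^{\mathsf T}\theta)-\bar F(b)\}\,d\xi_N=-dh_+(\tau)C\theta+o(\sqrt d).$$

The number of $e_i$ above $b$ is Poisson with mean $d+O(\sqrt d)$. Hence the nested sets $\{i:e_i>b\}$ and the indices of the $d$ largest $e_i$ differ in $O_p(\sqrt d)$ points. By (7), the numbers of $e_i$ above $F^{-1}(1-\tau/2)$ and $F^{-1}(1-2\tau)$ are $\{1/2+o_p(1)\}d$ and $\{2+o_p(1)\}d$. With probability tending to one, all points in the difference therefore satisfy $\tau/2\le\bar F(e_i)\le2\tau$.

Given all the $e_i$, the $x_i$ are independent, with laws proportional to $f(e_i+x^{\mathsf T}\theta)\xi_N(dx)$. By (7), the conditional means of the points in the difference are uniformly $o(1)$. Their sum is thus $o_p(\sqrt d)+O_p(d^{1/4})$. So the sum of the $x_i$ over the $d$ largest $e_i$ equals
$$\sum_ix_iI(\varepsilon_i>b)-dh_+(\tau)C\theta+o_p(\sqrt d).$$
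The same argument in the lower tail gives the drift $+dh_-(\tau)C\theta$. Subtraction proves the expansion. Finally, $W_d$ is a centered compound Poisson sum with rate $2d$ and bounded jumps whose covariance tends to $C$. ∎

### Proof of Theorem 3

The errors have finite variance, so $\tilde\beta-\beta_0=O_p(r_0^{-1/2})=o_p(\eta/\bar H)$. Condition (1) also gives $\eta\sqrt r\to\infty$.

Fix a site and drop its index. Its eligible observations form the process of Lemma 2 with $N=n\int g\,d\nu$. Put $\tau=d/N$. This has order $r/n$, so $H(\tau)\sim H(r/n)$. Let $\varepsilon_{(1)}>\varepsilon_{(2)}>\cdots$ be the eligible errors. The numbers $P_j=N\bar F(\varepsilon_{(j)})$ are the arrival times in $[0,N]$ of a unit Poisson process, so $P_j=j+O_p(\sqrt j)$ for the indices used below.

*The subsample contains the required observations.* We have $\log(P_s/P_d)=\eta\{1+o_p(1)\}$. The Lipschitz bound on $\log\bar F$ gives
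$$\varepsilon_{(d)}-\varepsilon_{(s)}\ge\eta/(9\bar H)$$
with probability tending to one. Fix $\mathbf u$ and put $\theta=\mathbf u/(\sqrt r\bar H)$. The residuals at $\beta_0+\theta$ and at $\tilde\beta$ differ from the errors by $o_p(\eta/\bar H)$, uniformly over observations. The same holds for their order statistics.

Hence, with probability tending to one, the eligible observations with the $d$ largest residuals at $\beta_0+\theta$ are all returned, and so are those with the $d$ smallest. On this event, $D_d(\theta)$ is a subgradient of $R$ at $\beta_0+\theta$. This argument does not require the pilot to be independent of the data.

*Consistency of $\hat H$ and $\hat C$.* The mean value theorem applied to $\log\bar F$ gives
$$\varepsilon_{(\lfloor s/2\rfloor)}-\varepsilon_{(s)}=\{\log2+o_p(1)\}/h_+(u^*),$$
where $u^*\in[\tau/4,2\tau]$ with probability tending to one. Replacing errors by pilot residuals changes this gap by a factor $1+o_p(1)$. The lower tail is the same. By (6), $\hat H$ lies between $\{1+o_p(1)\}H(2\tau)$ and $\{1+o_p(1)\}H(\tau/4)$. Thus $\hat H_k/\bar H\to\kappa_k$ in probability.

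The case $\mathbf u=0$ above shows that the returned set contains the $d$ most extreme errors in each tail. Their covariates are i.i.d. with law $\xi_k$, and they make up a fraction $1-o(1)$ of the set. So $\hat C_k\to\operatorname{cov}(\xi_k)$ in probability.

*The minimizer.* Apply Lemma 2 at each site, noting that $2d_k/r\to\lambda_k$. The convex function
$$\mathbf u\mapsto\sum_k\hat H_kR_k\{\beta_0+\mathbf u/(\sqrt r\bar H)\}$$
has, at each fixed $\mathbf u$, a subgradient
$$Y(\mathbf u)=\Gamma(\mathbf u-\mathbf u^*)+o_p(1),\qquad\mathbf u^*=\Gamma^{-1}r^{-1/2}\sum_k\kappa_kW_{k,d_k}\xrightarrow{d}N(0,\Gamma^{-1}).$$
The function is piecewise linear and nonnegative, so it has a minimizer $\hat{\mathbf u}$. Any minimizer satisfies $Y(\mathbf v)^{\mathsf T}(\hat{\mathbf u}-\mathbf v)\le0$ for all $\mathbf v$.

Fix $\epsilon>0$. Since $\mathbf u^*$ is tight, there is a fixed finite grid for which the following holds with probability at least $1-\epsilon-o(1)$. For each signed coordinate vector $\mathbf e$, some grid point $\mathbf v$ satisfies
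$$\|Y(\mathbf v)-\epsilon\mathbf e\|\le\frac{\epsilon}{2\sqrt p},\qquad\|\mathbf v-\mathbf u^*\|\le2\epsilon\|\Gamma^{-1}\|.$$
Choose $\mathbf e$ with $\mathbf e^{\mathsf T}(\hat{\mathbf u}-\mathbf u^*)\ge\|\hat{\mathbf u}-\mathbf u^*\|/\sqrt p$. Then
$$\frac{\epsilon}{2\sqrt p}\|\hat{\mathbf u}-\mathbf u^*\|\le Y(\mathbf v)^{\mathsf T}(\hat{\mathbf u}-\mathbf u^*)\le Y(\mathbf v)^{\mathsf T}(\mathbf v-\mathbf u^*)\le3\epsilon^2\|\Gamma^{-1}\|.$$
Hence $\hat{\mathbf u}-\mathbf u^*=o_p(1)$, which proves the first assertion. Slutsky's theorem gives the second. ∎

### Proof of Proposition 1

By (6), $1\le H(\tau/2)/H(\tau)\le2$ for small $\tau$. Choose $\tau\to0$ along which this ratio tends to some $\vartheta>1$. Choose $r,r_0,\eta$ satisfying (1) with $H(\tau)$ in place of $\bar H$, and choose the intensity $n$ so that $d/N=\tau$. Since $\hat H$ is irrelevant when $K=1$, the preceding proof applies with the scale $H(\tau)$ and does not need (A.3).

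Write $R^{(d)}$ for the objective with $d$ observations in each tail. The same proof applies to the four-level objective $R^{(d)}+cR^{(\lfloor d/2\rfloor)}$, where $c>0$. By Lemma 2, its drift is that of $R^{(d)}$ multiplied by $1+c\vartheta/2$. The covariance of $W_d+cW_{\lfloor d/2\rfloor}$ is asymptotic to $2d(1+c+c^2/2)C$. The limiting covariance of the estimator is therefore multiplied by
$$\frac{1+c+c^2/2}{(1+c\vartheta/2)^2}=1-(\vartheta-1)c+O(c^2),$$
which is less than one for small $c$. ∎

### Proof of Theorem 4

*A design inequality.* The set of matrices $\Gamma(\lambda,\xi)$ is compact and, by (A.4), contains a positive definite matrix. Let $\Gamma_*$ attain $\Phi$ and put $A=\Gamma_*^{-1}$, so that $\operatorname{tr}A=\Phi$.

The covariance of a mixture dominates the mixture of the covariances. So for any $\Gamma$ in the set, $(1-t)\Gamma_*+t\Gamma$ is dominated by a member of the set, and the trace of its inverse is at least $\Phi$. Differentiation at $t=0$ gives $\operatorname{tr}(A\Gamma A)\le\Phi$.

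Let $\xi$ maximize $\operatorname{tr}\{A\operatorname{cov}(\xi)A\}$ among probability measures on $\mathcal X_k$. Denote its mean by $\mu_k$ and the maximum by $\varrho_k^2$. Mixing a point mass at $x$ into $\xi$ gives the covariance $(1-t)\operatorname{cov}(\xi)+t(1-t)(x-\mu_k)^{\otimes2}$. Differentiating again, and taking $\lambda_k=1$ in the previous inequality, we obtain
$$\|A(x-\mu_k)\|^2\le\varrho_k^2\quad(x\in\mathcal X_k),\qquad\kappa_k^2\varrho_k^2\le\Phi.\tag{8}$$

*A submodel.* Let $c_k,a_k$ be the constants of Lemma 1 for $F_k$ at $\tau=r/n$. For $\|\theta\|\le L/(\sqrt r\bar H)$, let the intensity $\Lambda_\theta$ have density
$$p_\theta(o)=n\exp\{-c_k\theta^{\mathsf T}(x-\mu_k)\}\,f_k\{y-x^{\mathsf T}\beta_0-\theta^{\mathsf T}(x-\mu_k)\}$$
with respect to $\nu_k(dx)\,dy\,dv$ at site $k$. The slope is $\beta_0+\theta$, and the exponential factor is $1+O(r^{-1/2})$. These models therefore lie in $\mathcal N_n(L)$ for large $n$. Writing $\varepsilon$ for the argument of $f_k$, the gradient of $\log p_\theta$ is
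$$\sigma_\theta(o)=\{\ell_k(\varepsilon)-c_k\}(x-\mu_k).$$
It is square integrable by Lemma 1.

*The law of the answers.* Condition on any external randomization. Given the returned observations $o_1,\dots,o_j$, let $\mathcal S$ be the set of points ranked at least as high as the answer in at least one query. If an answer was "none", let $\mathcal S$ be the whole space. Call the list *consistent* if the procedure produces it when the data consist of just $o_1,\dots,o_j$.

The multivariate Mecke equation (Last and Penrose, 2017, Theorem 4.4) evaluates the mean of a sum over distinct $j$-tuples of Poisson points by adjoining $j$ points to the process and integrating them against the intensity. After $o_1,\dots,o_j$ are adjoined, the procedure returns this list exactly when the list is consistent and no other point lies in $\mathcal S$. Thus the answers have density
$$\exp\{-\Lambda_\theta(\mathcal S)\}\prod_{i\le j}p_\theta(o_i)\tag{9}$$
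on the consistent lists. Neither consistency nor $\mathcal S$ depends on $\theta$.

For a function $h$, put $M(h)=\sum_ih(o_i)-\int_{\mathcal S}h\,d\Lambda_\theta$. If $h$ is bounded and $|t|$ is small, formula (9) also applies to the intensity $(1+th)p_\theta$. Therefore
$$\mathbb E_\theta\Big[\exp\Big(-t\int_{\mathcal S}h\,d\Lambda_\theta\Big)\prod_i\{1+th(o_i)\}\Big]=1.$$
Comparing the coefficients of $t$ and $t^2$ gives
$$\mathbb E_\theta M(h)=0,\qquad\mathbb E_\theta M(h)^2=\mathbb E_\theta\sum_ih(o_i)^2.\tag{10}$$
Since $\Lambda_\theta$ is finite, truncation extends (10) to all $h\in L^2(\Lambda_\theta)$.

*The information bound.* By (A.2) and Fubini's theorem, (9) is absolutely continuous in each coordinate of $\theta$, with score $M(\sigma_\theta)$. By (8),
$$\|A\sigma_\theta(o)\|^2\le\varrho_k^2a_k^2+\varrho_k^2\big[\{\ell_k(\varepsilon)-c_k\}^2-a_k^2\big]_+.$$
Sum the first term over the at most $r$ answers, and the second over the full data. Then (8), (10) and Lemma 1 give, uniformly in $\theta$ and over all procedures,
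$$\mathbb E_\theta\|AM(\sigma_\theta)\|^2\le r\max_k\varrho_k^2a_k^2+O(n)\,o\{(r/n)\bar H^2\}\le r\bar H^2\{\Phi+o(1)\}.\tag{11}$$

*The risk bound.* Take a smooth density supported in the unit ball with finite Fisher information. Rescale it to a prior $\varpi$ on the ball of radius $L/(\sqrt r\bar H)$. Then $\mathbb E\|A\nabla\log\varpi\|^2=c_Ar\bar H^2/L^2$ for a constant $c_A$.

Let $\hat\theta$ be the projection of $T-\beta_0$ onto this ball. Integration by parts, as in the van Trees inequality, gives
$$\Phi=\operatorname{tr}A=\mathbb E\big[(\hat\theta-\theta)^{\mathsf T}A\{M(\sigma_\theta)+\nabla\log\varpi(\theta)\}\big].$$
The two terms in braces are orthogonal by (10). The Cauchy–Schwarz inequality and (11) now yield
$$r\bar H^2\,\mathbb E\|\hat\theta-\theta\|^2\ge\frac{\Phi^2}{\Phi+c_A/L^2+o(1)}.$$
Because of the projection,
$$r\bar H^2\|\hat\theta-\theta\|^2\le\min\{r\bar H^2\|T-\beta\|^2,\,4L^2\}.$$
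Letting $n\to\infty$ and then $L\to\infty$ proves $\mathcal R(T)\ge\Phi$.

*Attainment.* Algorithm 2 is equivariant in the slope and unaffected by translating the errors at a site. Lemma 2 allows the covariate measures to vary with $n$. The proof of Theorem 3 therefore gives the same limit along every sequence of models in $\mathcal N_n(L)$. The truncated loss is bounded and continuous, so the supremum of the risks converges, and $\mathcal R(\hat\beta)=\operatorname{tr}\Gamma(\lambda,\xi)^{-1}$.

Finally, normalized restrictions of $\nu_k$ to small balls approximate every point mass in $\mathcal X_k$. Their finite mixtures are proportional to $g_k\nu_k$ for some $0\le g_k\le1$, and they are weakly dense among probability measures on $\mathcal X_k$. Positive allocation vectors are dense in the simplex. Hence the infimum over $(\lambda,g)$ is $\Phi$. ∎
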